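# A trichotomy for the Column Subset Selection Problem with fixed column patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the approximability of the Column Subset Selection Problem depends on what a single column may look like. Fix a finite set of rational patterns, and require the nonzero entries of each column to form a multiple of one of them. We compare the squared Frobenius error with that of the best $k$ columns, and classify all pattern sets. If every pattern has length one, the problem is solvable in polynomial time. If the longest pattern has length two, and the absolute ratios of entries within patterns are all powers of one number, it has an $O(\log m)$-approximation on matrices with $m$ rows, and it is at least as hard to approximate as Uniform Sparsest Cut. In every other case it is NP-hard to approximate within $k^{1-\epsilon}$ for every $\epsilon>0$, while ratio $k+1$ is known to be achievable. The algorithm rests on an extension of Räcke's tree decompositions from graphs to full-row-rank matrices with at most two nonzero entries per column.

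*Keywords:* Matrices; Subset selection; Approximation algorithms; Hardness; Tree embeddings

## 1. Introduction

Given $A\in\mathbb{Q}^{m\times n}$ and $k\le n$, the Column Subset Selection Problem in Frobenius norm (CSSP-F) asks for a sub-matrix $C$ of $k$ columns minimizing
$$\mathrm{err}(C)=\|A-CC^+A\|_F^2 .$$
We denote the minimum by $\mathrm{opt}(A,k)$. An algorithm has *ratio* $\varrho$ if it always returns $C$ with $\mathrm{err}(C)\le\varrho\cdot\mathrm{opt}(A,k)$. All ratios in this paper refer to the squared norm.

Çivril [6] gave the first hardness result for CSSP-F. His introduction considers two simpler reductions and discards both. One, from Exact Cover by 3-Sets, produces matrices with three ones in each column. The other, from Edge Dominating Set, was proposed by a referee and produces matrices with two ones in each column. The failure of these reductions does not tell us whether the matrices themselves are easy. We show that the two families behave very differently, and we determine what separates them.

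A *pattern* is a vector $\gamma=(\gamma_1,\dots,\gamma_\ell)$ of nonzero rationals, and $\ell\ge1$ is its *length*. A column *has pattern* $\gamma$ if its nonzero entries, in some order, form a multiple of $\gamma$. For a fixed finite nonempty set $\Gamma$ of patterns, we study the following problem.

**Problem:** CSSP-F($\Gamma$)

**Instance:** A matrix $A\in\mathbb{Q}^{m\times n}$, each column of which has a pattern in $\Gamma$, and a positive integer $k\le n$.

**Output:** A sub-matrix $C$ of $k$ columns for which $\mathrm{err}(C)$ is minimum.

The *ratio* of a pattern of length two is $|\gamma_1/\gamma_2|$. Let $G(\Gamma)$ be the multiplicative group generated by these ratios. The trivial group counts as cyclic.

**Theorem 1.1.** *Let $\Gamma$ be a fixed finite nonempty set of patterns.*

1. *If all patterns have length one, CSSP-F($\Gamma$) is solvable in polynomial time.*
2. *If the longest pattern has length two and $G(\Gamma)$ is cyclic, CSSP-F($\Gamma$) has a deterministic polynomial-time algorithm with ratio $O(\log m)$. Moreover, a polynomial-time ratio $\varrho(m)$ for it gives a polynomial-time ratio $\varrho(2N)$ for Uniform Sparsest Cut on $N$ vertices.*
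3. *In all other cases, for every $\epsilon>0$, it is NP-hard to approximate CSSP-F($\Gamma$) within $m^{1-\epsilon}$, and hence within $k^{1-\epsilon}$. This holds even if the patterns appear unscaled, with repeated columns allowed.*

Ratio $k+1$ is achievable on all matrices [7], so the exponent in part 3 is optimal. A recent preprint [15] proves that Uniform Sparsest Cut is NP-hard to approximate within any constant. By that result, the problems in part 2 have no constant ratio unless P = NP.

For 0/1 matrices, two ones per column thus allow ratio $O(\log m)$, while three ones per column make ratio $k^{1-\epsilon}$ NP-hard. Sparsity alone does not decide the matter. With two nonzero entries per column, entries from $\{1,2,4\}$ allow ratio $O(\log m)$, while entries from $\{1,2,3\}$ make ratio $k^{1-\epsilon}$ NP-hard.

The role of the group can be explained informally. A vector orthogonal to the selected columns is built by multiplying ratios along paths, and each remaining column charges the square of its mismatch. If the group is cyclic, a nonzero mismatch is never small relative to the entries involved. The objective then behaves like an $\ell_1$-norm, and cut techniques apply. Otherwise mismatches can be tiny. Spreading a unit mismatch over $q$ columns costs $1/q$, concentrating it on one column costs $1$, and it is NP-hard to tell whether spreading is possible.

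## 2. Related work

Çivril [6] ruled out a PTAS for CSSP-F under the Unique Games Conjecture, and Shitov [18] proved NP-completeness. Ipsen and Saibaba [11] treat several other selection criteria. Bhaskara et al. [5] prove strong inapproximability when the selection must obey a partition constraint. These results do not classify column patterns.

Volume sampling [8], and its deterministic implementation [7], achieve $k+1$ times the error of the truncated SVD. A comparison with the SVD cannot give part 2. For the signed incidence matrix of a path and $k=m-2$, the best subset has error $\Theta(1/m)$ and the SVD has error $\Theta(1/m^2)$. We know of no published ratio $o(k)$ against the best subset, even for incidence matrices. Avron and Boutsidis [3] select columns of incidence matrices under a different objective.

For the pattern $(1,-1)$, formula (2) below is the RatioCut objective [14] with connected parts. Hanauer et al. [10] attack the related normalized cut objective through tree sparsifiers. For the pattern $(1,1)$, each term of (2) is essentially a bipartiteness ratio in the sense of Trevisan [20]. Soma, Ye and Yoshida [19] approximate the best single such ratio within a logarithmic factor. We need any prescribed number of disjoint sets, and ratios other than one.

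Our main tool extends Räcke's theorem [16] to generalized flows. The passage from distances to capacities in its proof is Räcke's (see also [1]), and we use the tree embedding of Fakcharoenphol, Rao and Talwar [9]. The new step is Lemma 4.3, which removes gains and signs. Jiang et al. [12] develop a spectral theory for generalized flows. The form of Theorem 1.1 follows the dichotomy theorems that began with Schaefer [17]. Simulating linear equations by equations of a restricted shape is also a familiar device (e.g. [13]).

## 3. Preliminaries and notation

Rows are indexed by $u,v,w$ and columns by $e$. Column $e$ of $A$ is $a_e$, with entries $a_{ue}$. The $u$th standard basis vector is $\chi_u$, and $\|\cdot\|$ is the Euclidean norm. The *value* of a column $a$ at $x$ is $a\cdot x$. We identify $C$ with its set of columns, and put $Q(x)=\|A^Tx\|^2/\|x\|^2$. For any orthogonal basis $x_1,x_2,\dots$ of the orthogonal complement $C^\perp$,
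$$\mathrm{err}(C)=\sum_i Q(x_i).\tag{1}$$

We assume $k<\operatorname{rank}A$, since otherwise error zero is easily attained. Enlarging the span of $C$ cannot increase the error. Hence any set of at most $k$ columns can be replaced efficiently by $k$ independent columns with no larger error.

Suppose that each column has at most two nonzero entries. View the rows as vertices, columns with two nonzero entries as edges, and columns with one as loops. This is the standard gain-graph picture [21]. Let $K$ be a connected component of the graph formed by $C$ on all $m$ rows. A vector of $C^\perp$ supported in $K$ is determined by any one of its entries in $K$. So either zero is the only such vector, or these vectors form a line spanned by some $x_K$ whose support is exactly $K$. In the second case we call $K$ *free*. By (1),
$$\mathrm{err}(C)=\sum_{K\text{ free}}Q(x_K).\tag{2}$$

If all patterns have length one, it is therefore optimal to take one column from each of the $k$ rows of largest norm. This proves part 1 of Theorem 1.1.

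## 4. Approximation with two nonzero entries per column

The following theorem contains the algorithm of part 2. If $G(\Gamma)$ is trivial, apply it with $\lambda=2$.

**Theorem 4.1.** *Let $A$ be rational with at most two nonzero entries per column. Suppose that, for some $\lambda>1$, the absolute ratio of any two nonzero entries of a column is an integer power of $\lambda$. Put $\kappa=(\lambda+1)/(\lambda-1)$. A deterministic polynomial-time algorithm finds $k$ columns with error $O(\kappa\log m)\cdot\mathrm{opt}(A,k)$.*

### 4.1. Column subsets and packings

Write $t^{[2]}=t|t|$, and apply this operation entrywise. Let $B=A^{[2]}$, with columns $b_e$, and let
$$R(y)=\|B^Ty\|_1/\|y\|_1 .$$
If $y=x^{[2]}$, then $\|y\|_1=\|x\|^2$, and $b_e\cdot y=0$ exactly when $a_e\cdot x=0$. In particular, a set of columns has the same free components in $A$ and in $B$.

Put $r=m-k$. A *packing* is a list of $r$ nonzero vectors $y_1,\dots,y_r$ with pairwise disjoint supports. Its *cost* is $\sum_iR(y_i)$.

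**Lemma 4.2.** *Under the assumptions of Theorem 4.1:*

*(a) Some packing has cost at most $\kappa\cdot\mathrm{opt}(A,k)$.*

*(b) From a rational packing, one can compute in polynomial time $k$ columns whose error is at most four times its cost.*

**Proof.** For real $p,q$ we have
$$(p+q)^2\le2\,|p^{[2]}+q^{[2]}|.\tag{3}$$
If $pq=0$ or $|p/q|$ is an integer power of $\lambda$, we also have
$$|p^{[2]}+q^{[2]}|\le\kappa\,(p+q)^2.\tag{4}$$
Both are immediate when $pq\ge0$. When $pq<0$ and $|p|\ge|q|$, they follow from $|p^{[2]}+q^{[2]}|=(|p|-|q|)(|p|+|q|)$, since in (4) either $|p|=|q|$ or $|p|\ge\lambda|q|$.

(a) An optimal $C$ has at least $r$ free components. The absolute ratios of the nonzero entries of each $x_K$ are powers of $\lambda$. So (4) applies to every column and gives $R(x_K^{[2]})\le\kappa Q(x_K)$. Now use (2).

(b) We first make the supports connected. For each $i$, consider the vectors $y$ with $\|y\|_1=1$ for which every $y_u$ and every $b_e\cdot y$ is either zero or has the same sign as for $y_i$. They form a polytope on which $R$ is linear. Replace $y_i$ by an optimal vertex. This increases neither its support nor $R(y_i)$.

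The equations $y_u=0$ and $b_e\cdot y=0$ that hold at a vertex define a line. Therefore the support $S_i$ of $y_i$ is connected by edges with $b_e\cdot y_i=0$, for otherwise the restriction of $y_i$ to one component would satisfy the same equations. Put a spanning tree of such edges into $C$.

Let $U$ be the set of rows outside all the $S_i$. Consider the graph on $U$ formed by the columns supported in $U$. For each component $K$, put into $C$ a basis of the columns supported in $K$. This takes $|K|-1$ columns if $K$ is free and $|K|$ otherwise.

For free $K$, let $z_K\neq 0$ be supported on $K$ and orthogonal to the columns of $B$ supported in $K$. Every other column that meets $K$ is a *boundary edge*, joining some $v\in K$ to some $u$ in a set $S_i$. If there is no boundary edge, $K$ contributes nothing to (2). Otherwise choose a boundary edge $e$ minimizing
$$|b_{ue}\,y_i(u)|\,/\,|b_{ve}\,z_K(v)| .$$
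Add it to $C$, assign $K$ to this $i$, and scale $z_K$ so that $b_e\cdot(y_i+z_K)=0$. By minimality, every boundary edge $e'$ of $K$, with its other end in $S_j$, satisfies $|b_{e'}\cdot z_K|\le|b_{e'}\cdot y_j|$.

We have selected at most $\sum_i(|S_i|-1)+|U|=k$ columns. Let $y_i'$ be $y_i$ plus the vectors $z_K$ assigned to $i$. Apart from those that contribute nothing, the free components of $C$ are the supports of the $y_i'$.

No edge is a boundary edge of two components, so $\sum_i\|B^Ty_i'\|_1\le2\sum_i\|B^Ty_i\|_1$. Also $\|y_i'\|_1\ge\|y_i\|_1=1$. By (2) and (3),
$$\mathrm{err}(C)\le2\sum_iR(y_i')\le4\sum_iR(y_i).\qquad\square$$

### 4.2. Tree norms

Take a tree on the $m$ rows, with root $o$ and parent map $\pi$, and nonzero scalars $d_u$. The associated *tree basis* of $\mathbb{R}^m$ is
$$t_o=d_o\chi_o,\qquad t_u=d_u\chi_u-d_{\pi(u)}\chi_{\pi(u)}\quad(u\ne o).$$
A *tree norm* is a function $T(y)=\sum_uc_u|t_u\cdot y|$ with all $c_u\ge0$. The scalars $d_u$ may differ from one tree norm to another.

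We use the deterministic form of the theorem of [9]. Given a metric $D$ on $m\ge2$ points and nonnegative weights $q_{uv}$, it computes in polynomial time partitions $P_i$ with the following properties. Each $P_i$ refines $P_{i+1}$, the clusters of $P_i$ have diameter at most $2^i$, and
$$\sum q_{uv}2^{i(u,v)}=O(\log m)\sum q_{uv}D(u,v).\tag{5}$$
Here $i(u,v)$ is the lowest level at which $u$ and $v$ share a cluster.

**Lemma 4.3.** *Let $\|\cdot\|_*$ be a norm on $\mathbb{R}^m$, $m\ge2$, and let $b_1,\dots,b_n$ have at most two nonzero entries each. There is a tree basis such that, writing $b_e=\sum_uM_{ue}t_u$,*
$$\sum_{e}\sum_u|M_{ue}|\,\|t_u\|_*=O(\log m)\sum_e\|b_e\|_* .$$
*For rational data it can be found in polynomial time, given an oracle for the norm.*

**Proof.** Let $\omega_u=\chi_u/\|\chi_u\|_*$. Then $D(u,v)=\min_\pm\|\omega_u\pm\omega_v\|_*$ is a metric of diameter at most $2$. Write each vector as $b_e=\pm(p_e\omega_u-q_e\sigma_e\omega_v)$, with $p_e\ge q_e\ge0$ and $\sigma_e=\pm1$. The triangle inequality gives
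$$p_e-q_e\le\|b_e\|_*,\qquad q_e\|\omega_u-\sigma_e\omega_v\|_*\le2\|b_e\|_* .\tag{6}$$

Apply (5), giving each pair $u,v$ the total of its coefficients $q_e$ as weight. We may take $P_1$ to be a single cluster. Call the least element of a cluster its leader. Let $\pi(u)$ be the leader of the lowest cluster that contains $u$ and is not led by $u$. Give the edge $u\pi(u)$ length $D(u,\pi(u))$, and let $D'$ be the resulting tree metric. The path from $u$ to its level-$i$ leader has length at most $\sum_{j\le i}2^j=2^{i+1}$. Hence
$$D'(u,v)\le2^{i(u,v)+2},\qquad D'(u,o)\le4 .$$

Working down from the root, choose signs $s_u$ with $\|s_u\omega_u-s_{\pi(u)}\omega_{\pi(u)}\|_*=D(u,\pi(u))$. Use the tree basis with $d_u=s_u/\|\chi_u\|_*$. For $b=\sum_uM_ut_u$, put $|b|=\sum_u|M_u|\,\|t_u\|_*$. This is a norm, it dominates $\|\cdot\|_*$, and
$$|\omega_u|\le5,\qquad|s_u\omega_u-s_v\omega_v|=D'(u,v).$$

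We claim that for both signs $\sigma$,
$$|\omega_u-\sigma\omega_v|\le5\big(\|\omega_u-\sigma\omega_v\|_*+D'(u,v)\big).\tag{7}$$
This is clear if $\sigma=s_us_v$. Otherwise $\|\omega_u+\sigma\omega_v\|_*\le D'(u,v)$, and so
$$2=\|2\omega_u\|_*\le\|\omega_u-\sigma\omega_v\|_*+D'(u,v).$$
The left side of (7) is at most $10$, which proves the claim.

Finally, $\pm b_e=(p_e-q_e)\omega_u+q_e(\omega_u-\sigma_e\omega_v)$. By (6) and (7),
$$|b_e|\le15\|b_e\|_*+5q_eD'(u,v).$$
Sum over $e$, and use (5) together with $q_eD(u,v)\le2\|b_e\|_*$. $\square$

The next theorem makes no assumption on the ratios.

**Theorem 4.4.** *Let $B\in\mathbb{Q}^{m\times n}$ have rank $m\ge2$ and at most two nonzero entries per column. In deterministic polynomial time one can compute tree norms $T_j$ and convex weights $\mu_j$ such that, for all $y$,*
$$\|B^Ty\|_1\le T_j(y)\ \text{ for every }j,\qquad\sum_j\mu_jT_j(y)\le O(\log m)\,\|B^Ty\|_1 .$$

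**Proof.** Given lengths $l_e>0$, define the norm
$$\|b\|_*=\min\Big\{\sum_el_e|f_e|:Bf=b\Big\}.$$
It is computable by linear programming, and $\|b_e\|_*\le l_e$. Take the tree basis of Lemma 4.3, and let $f^u$ attain the minimum for $t_u$. Put
$$c_u=\sum_e|M_{ue}|,\qquad L_e=\sum_uc_u|f^u_e| .$$
Since $b_e=\sum_uM_{ue}t_u$ and $t_u=Bf^u$, the tree norm with weights $c_u$ satisfies
$$\|B^Ty\|_1\le T(y)\le\sum_eL_e|b_e\cdot y| .$$
Moreover $\sum_el_eL_e=\sum_uc_u\|t_u\|_*\le\varrho\sum_el_e$, where $\varrho=O(\log m)$. It remains to find a convex combination of such vectors $L$ whose entries are all $O(\varrho)$.

Start with $z=0\in\mathbb{R}^n$. While $\max_ez_e<2\log_2n$, compute $T$ and $L$ for the lengths $l_e=2^{\lceil z_e\rceil}$, and add $\delta L$ to $z$, where $\delta=1/\max_eL_e$. Each step raises some coordinate by one, so there are $O(n\log n)$ steps. The lengths are always polynomially bounded integers.

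Since $2^s\le1+s$ on $[0,1]$, a step multiplies $\sum_e2^{z_e}$ by at most $1+2\varrho\delta$. Let $\Delta$ be the sum of the step sizes, and let $z^*$ be the final value of $\max_ez_e$. Then $2^{z^*}\le n\exp(2\varrho\Delta)$ and $z^*\ge2\log_2n$, so $z^*/\Delta\le6\varrho$. Give each tree norm the weight $\delta/\Delta$ of its step. $\square$

### 4.3. The algorithm

**Lemma 4.5.** *For a rational tree norm $T$, one can find in polynomial time a packing that minimizes $\sum_iT(y_i)/\|y_i\|_1$ within a factor of $4$.*

**Proof.** Let $h_u=1/|d_u|$. For a set $S$ of rows, let $h(S)=\sum_{u\in S}h_u$. Let $c(\partial S)$ be the sum of $c_u$ over the tree edges $u\pi(u)$ leaving $S$, plus $c_o$ if $o\in S$. The vector with entries $1/d_u$ on $S$ and zero elsewhere has quotient $T(y)/\|y\|_1=c(\partial S)/h(S)$.

Conversely, for any $y$ put $S_\xi=\{u:|d_uy_u|>\xi\}$. Then
$$T(y)\ge\int_0^\infty c(\partial S_\xi)\,d\xi,\qquad\|y\|_1=\int_0^\infty h(S_\xi)\,d\xi .$$
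So some connected component of some $S_\xi$ has quotient no larger than that of $y$. It therefore suffices to choose $r$ disjoint subtrees minimizing $\sum_ic(\partial S_i)/h(S_i)$.

A *label* is a number $2^jh_u$, where $u$ is a row and $0\le j\le\log_2m$ is an integer. Call $S$ *$\tau$-heavy* if $\sum_{u\in S}\lfloor2mh_u/\tau\rfloor\ge m$. Every nonempty $S$ has a label with $\tau\le h(S)<2\tau$, and is then $\tau$-heavy. Every $\tau$-heavy set has $h(S)\ge\tau/2$. Thus we lose at most a factor of $4$ by minimizing $\sum_ic(\partial S_i)/\tau_i$ over disjoint subtrees $S_i$ that are $\tau_i$-heavy.

Dynamic programming solves this problem exactly, merging the children of each vertex $u$ one at a time. A state records the number of completed subtrees and whether $u$ lies in an unfinished one. If it does, the state also records that subtree's label and its rounded mass, capped at $m$.

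At a merge, either two unfinished subtrees with equal labels are joined, or the edge from the child $v$ is cut. In the latter case the child's subtree, if any, must be heavy and is completed, and the edge pays $c_v/\tau$ for each subtree that it bounds. The root's term $c_o$ is handled in the same way. There are polynomially many states. $\square$

**Proof of Theorem 4.1.** Scale $A$ to have integer entries. The product of the nonzero eigenvalues of $AA^T$ is a positive integer. Since $k<\operatorname{rank}A$, it follows that $\mathrm{opt}(A,k)\ge\|A\|_F^{-2m}$.

Let $\eta=\|A\|_F^{-2m}/m$, and apply Theorem 4.4 to $[B\ \ \eta I]$. Appending these columns adds $\eta$ to every $R(y)$, and at most $\mathrm{opt}(A,k)$ to the cost of a packing. Evaluate the tree norms on the packing of Lemma 4.2(a). By averaging, some $T_j$ gives it value $O(\kappa\log m)\cdot\mathrm{opt}(A,k)$.

Run Lemma 4.5 on every $T_j$ and keep the best packing. Since $T_j(y)\ge\|B^Ty\|_1$, its cost is $O(\kappa\log m)\cdot\mathrm{opt}(A,k)$. Lemma 4.2(b) converts it into the required columns. $\square$

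## 5. Hardness of approximation

### 5.1. The reduction from Uniform Sparsest Cut

Uniform Sparsest Cut asks for a nonempty proper vertex set $S$ of a capacitated $N$-vertex graph minimizing $\phi(S)=c(\partial S)/(|S|(N-|S|))$. We may assume that the graph is connected and that its capacities are positive integers.

Both sides of an optimal cut are connected. Indeed, splitting a disconnected side in two preserves the sum of the numerators and increases the sum of the denominators.

Let $(\gamma_1,\gamma_2)\in\Gamma$. Create rows $u$ and $u'$ for each vertex $u$, and a *tie* column $W(\gamma_1\chi_u+\gamma_2\chi_{u'})$. Here $W$ is an integer whose square exceeds $2N$ times the total capacity. For each edge $uv$, create multiples of $\gamma_1\chi_u+\gamma_2\chi_{v'}$ whose squared coefficients sum to its capacity. The binary expansion of the capacity does this with polynomially many columns. Put $k=2N-2$.

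The vector with $x_u=\gamma_2$ and $x_{u'}=-\gamma_1$ for all $u$ is orthogonal to every column, and $A$ has rank $2N-1$. So $k$ independent columns form a forest with two components, both free. Let $c_0=\gamma_1^2\gamma_2^2/(\gamma_1^2+\gamma_2^2)$.

If no tie joins the two components, they define a cut $S$, and (2) gives error exactly $c_0N\phi(S)$. Every cut with connected sides arises this way. If some tie joins them, the error is at least $c_0W^2/N$, which exceeds $c_0N\phi(S)$ for every cut $S$. Hence the reduction preserves approximation ratios. This completes part 2 of Theorem 1.1.

### 5.2. The reduction for the remaining pattern sets

We reduce from Directed Hamiltonian Path between given vertices. Before the details, we give the idea. The error will force values along a long path to rise from $1$ to a constant $\alpha>1$. A copy of the digraph hangs from each vertex of the path. A Hamiltonian path in the copy lets us pin that vertex to a prescribed intermediate value, so the rise can be gradual. Without Hamiltonian paths, the values just below $\alpha$ are unavailable and there must be a jump.

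Implied constants depend only on $\Gamma$ and $\epsilon$. The number $N$ of vertices of the digraph is assumed to be large.

#### 5.2.1. Links

The group $G(\Gamma)$ is free abelian. If it is not cyclic, then $\Gamma$ contains two patterns of length two with multiplicatively independent ratios. We call this *type A*, and let $\gamma$ be one of the two patterns. Otherwise $\Gamma$ contains a pattern $\gamma$ of length $\ell\ge3$. We call this *type B*, and use that pattern only.

Our matrix has *rigid* columns and *test* columns. In type B we create $\ell+1$ *ground rows*, with all placements of $\gamma$ in these rows as rigid columns. Suppose that these columns vanish at $x$. Comparing two placements that differ only in the position of $\gamma_1$ shows that all ground coordinates of $x$ are equal. They are zero unless $\sum_i\gamma_i=0$.

Let $Z$ be the span of the all-ones vector if we are in type B and $\sum_i\gamma_i=0$. Let $Z=\{0\}$ otherwise. All our columns will be orthogonal to $Z$. Call $x$ *grounded* if $Z=\{0\}$ or its first ground coordinate is zero.

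A *$g$-link* from row $u$ to row $v$ is a bounded set of rigid columns supported on $u$, $v$, some private rows and the ground rows. We require that, with the ground coordinates set to zero, the solutions of its equations on the other rows form a line spanned by a vector with $x_u=1$ and $x_v=g\ne0$. Read backwards, it is a $(1/g)$-link.

Let $\langle u,v\rangle$ be the column with $\gamma_1,\gamma_2$ in rows $u,v$ and its other entries in ground rows. It is a $(-\gamma_1/\gamma_2)$-link. In type A, two such columns in series multiply by the square of the ratio, and the same works for the second pattern.

In type B, define $\langle u,v,w\rangle$ similarly, with $0$ standing for a further ground row. With private rows $u',v'$, the columns
$$\langle u',0,u\rangle,\qquad\langle0,v',v\rangle,\qquad\langle u',v',w\rangle$$
enforce $x_w=x_u+x_v$, and $u=v$ is allowed. This gives a $2$-link and a $3$-link.

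In both types we obtain $\alpha^{\pm1}$-links and $\beta^{\pm1}$-links for fixed multiplicatively independent rationals $\alpha,\beta>1$.

#### 5.2.2. Choosing the numbers

Let $\theta=\log\beta/\log\alpha$. Baker's theorem on linear forms in logarithms [4, Theorem 3.1] gives an integer $\tau\geq1$ such that
$$|j\theta-i|\ge j^{-\tau}\quad\text{for all integers } i \text{ and } j\ge2 .$$
Fix an integer $d\ge\max(3,\tau+1)$, to be taken large in terms of $\epsilon$.

**Lemma 5.1.** *In time polynomial in $N$ one can find:*

*(a) a number $g=\alpha^i\beta^j$ with $|i|,|j|=O(N)$, $g^N\le\alpha$ and $\delta:=g-1=\Omega(N^{-\tau})$;*

*(b) an integer $q$ with $N^d\le q\le N^{d\tau}$ and the following property. If the numbers $\beta^j\alpha^{-\lfloor j\theta\rfloor}$, $0\le j<q$, are sorted as $1=p_0<\dots<p_{q-1}$, and $p_q=\alpha$, then $p_j-p_{j-1}=O(1/q)$ for all $j$.*

**Proof.** By Dirichlet's theorem, for each integer $M$ there are coprime $i,j$ with $1\le j\le M$ and $|j\theta-i|<1/M$. For large $M$ we have $j\ge2$. The pair can be found in time polynomial in $M$ by comparing powers of $\alpha$ and $\beta$.

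For (a), take $M=N$ and $g=\alpha^{|j\theta-i|}$.

For (b), take $M=N^{d\tau}$ and $q=j$. Baker's bound gives $q\ge N^d$. For $0\le j'<q$, the number $j'\theta$ is within $1/q$ of $j'i/q$. Modulo one, the latter numbers run through all multiples of $1/q$. So the fractional parts of the $j'\theta$ leave no gap longer than $3/q$. Exponentiating proves (b). $\square$

In particular, $N^3\le q$ and $\delta\ge1/q$.

#### 5.2.3. The test graph

Let $D$ be a weakly connected digraph on $N$ vertices, without loops or parallel arcs, with distinct vertices $s$ and $t$. Take copies $D_1,\dots,D_{q-1}$, and let $s_j$ and $v_j$ be the copies of $s$ and $t$ in $D_j$. Add two vertices $v_0,v_q$. Merge $v_0$, $v_q$ and all the $s_j$ into one *root* $\rho$. This leaves $\nu\le qN$ *nodes*.

For a vector $z$ indexed by the nodes, put
$$z(v_0)=z_\rho,\qquad z(v_q)=\alpha z_\rho,\qquad z(s_j)=p_jg^{1-N}z_\rho,$$
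and $z(u)=z_u$ for all other vertices. The *tests* are the following linear forms:

- the *spine tests* $z(v_j)-z(v_{j-1})$, for $1\le j\le q$;
- the *arc tests* $z(w)-g\,z(u)$, for every arc $(u,w)$ of every $D_j$.

Each test involves two nodes, so the tests are the edges of a connected multigraph. A vanishing test fixes the ratio of the values at its ends. The product of these ratios along a path or cycle is its *gain*.

Apart from the root, $D_j$ meets the rest of the graph only in $v_j$. So a simple path passes the root at most once and uses $O(N)$ arc tests. Since $g^N\le\alpha$, its gain and the gains of all its subpaths are $\Theta(1)$. Consequently, if the tests on a simple path from $u$ to $w$ have absolute value at most $\eta$, then
$$z_w=(\text{gain})\cdot z_u+O(\nu\eta).\tag{8}$$
The same estimate holds around a cycle that avoids the root, since such a cycle lies in one $D_j$.

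#### 5.2.4. The matrix

Begin with one row per node, and the ground rows. Attach to the node rows a forest of links. The *multiplier* of an endpoint of a link is the product of the link parameters on the way from its node. We build the following.

1. From $\rho$, a chain of $O(q)$ links through the multipliers $\beta^j\alpha^{-\lfloor j\theta\rfloor}$, $j<q$, and one further $\alpha$-link from $\rho$. These provide rows representing all the values $p_jz_\rho$.
2. Rows representing $z(s_j)$ and $g\,z(u)$, for all $j$ and all vertices $u$ of $D_j$. Each multiplication by $g^{\pm1}$ uses $O(N)$ links. We interleave the $\alpha$-links and $\beta$-links so that all multipliers stay $\Theta(1)$.
3. For each test, which is now the difference of the values represented by two rows $u_1,u_2$, a $(-\gamma_1/\gamma_2)$-link from $u_2$ to a new row $w$. The *test column* is $\langle u_1,w\rangle$.
4. An *amplifier*: a chain of $\alpha$-links from $\rho$ that ends at multiplier $K$, the least power of $\alpha$ that is at least $q^6$.

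Repeat each rigid column $q^{30}$ times and each spine test column $W=q^2N^2$ times. Arc test columns appear once. The resulting matrix $A$ has polynomial size, its columns are unscaled patterns, and $m=O(qN^2)=O(q^2)$.

Each $z\in\mathbb{R}^\nu$ extends uniquely to a grounded vector $\tilde z\in\mathbb{R}^m$ at which all rigid columns vanish. The column of a test $f$ has value $\gamma_1f(z)$ at $\tilde z$. The vectors orthogonal to all rigid columns are exactly the sums of some $\tilde z$ and a vector of $Z$.

If all tests vanish at $z$, the spine gives $z_\rho=\alpha z_\rho$, and then $z=0$ by connectivity. Hence $\ker A^T=Z$. We set
$$k=\operatorname{rank}A-1=m-\dim Z-1 .$$
For any $k$ independent columns $C$ and any $x\in C^\perp\setminus Z$, formula (1) becomes
$$\mathrm{err}(C)=\|A^Tx\|^2/\operatorname{dist}(x,Z)^2 .\tag{9}$$

Multipliers grow geometrically along the amplifier and are bounded elsewhere. Therefore
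$$\|\tilde z\|=O\big(K|z_\rho|+\sqrt m\,\|z\|_\infty\big).\tag{10}$$

### 5.3. Analysis of the reduction

#### 5.3.1. Completeness

Suppose that $D$ has a Hamiltonian path from $s$ to $t$. Its copies form a spanning tree of the test graph. Let $C$ consist of a basis of the rigid columns and the $\nu-1$ test columns of this tree. These are $(m-\nu-\dim Z)+(\nu-1)=k$ independent columns.

Let $z$ have $z_\rho=1$ and make the tests of the tree vanish. Then $\tilde z\in C^\perp$, $z(v_j)=p_j$ for all $j$, and $\|z\|_\infty=O(1)$. Each spine test is $O(1/q)$ and each arc test is $O(1)$, so
$$\|A^T\tilde z\|^2=O(W/q+qN^2)=O(W/q).$$
The vector $\tilde z$ has an entry $K$. When $Z\ne\{0\}$, it also has an entry $0$. Thus $\operatorname{dist}(\tilde z,Z)^2\ge K^2/2$, and (9) gives
$$\mathrm{opt}(A,k)=O\big(W/(qK^2)\big).\tag{11}$$

#### 5.3.2. Soundness

Suppose now that $D$ has no Hamiltonian path from $s$ to $t$. A solution need not make the rigid columns vanish exactly, so we use two estimates that tolerate small errors.

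**Lemma 5.2.** *Let $x$ be grounded, and let $z$ be its restriction to the nodes. If every rigid column has absolute value at most $\eta$ at $x$, then $\|x-\tilde z\|_\infty=O(mK\eta)$.*

**Proof.** The ground columns form a fixed linear system whose grounded solutions vanish on the ground rows. So the ground coordinates of $x$ are $O(\eta)$.

There are finitely many kinds of links. Hence, on a link leaving $u$, the vector $x$ is within $O(\eta)$ of the exact solution with $u$-coordinate $x_u$. Multipliers are bounded away from zero, so the quotient of a coordinate by its multiplier changes by $O(\eta)$ across each link. There are at most $m$ links, and multipliers are $O(K)$. This proves the bound for the endpoints of links, and the bound for private rows follows. $\square$

**Lemma 5.3.** *Let $F$ be a set of tests of rank at least $\nu-1$, and suppose that $|f(z)|\le\eta$ for all $f\in F$. Then some spine test has absolute value at least $\delta|z_\rho|/2-O(\nu\eta/\delta)$ at $z$.*

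**Proof.** Assume $z_\rho\ge0$, and consider the components of the graph with edge set $F$. The tests in a component have full rank on its nodes exactly when it contains a cycle of gain other than one. By the rank assumption, at most one component contains no such cycle. We examine $z(v_j)$, for $1\le j<q$, in three cases.

*Case 1: $v_j$ is in the component of the root.* Take a simple path in $F$ from the root to $v_j$. If it starts along the spine, it stays there, and its gain is $1$ or $\alpha$.

Otherwise it crosses some $D_i$ from $s_i$ to $v_i$ and then follows the spine. Its number of forward arcs minus backward arcs is at most $N-2$, because $N-1$ would mean a Hamiltonian path. Its gain is then at most $p_ig^{1-N}g^{N-2}\le\alpha/g$. In either situation, (8) puts $z(v_j)$ within $O(\nu\eta)$ of the gain times $z_\rho$.

*Case 2: the component of $v_j$ avoids the root and has a cycle of gain other than one.* This gain is a nonzero integer power of $g$, so it differs from one by $\Omega(\delta)$. Applying (8) around the cycle, and then along a path to $v_j$, gives $z(v_j)=O(\nu\eta/\delta)$.

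*Case 3: $v_j$ is in the single remaining component, if there is one.* The spine nodes of this component are joined by spine tests of $F$. So their values are within $\nu\eta$ of a common number $\xi$.

Since $1\le\alpha/g$, we can move each $z(v_j)$ by $O(\nu\eta/\delta)$ into the set
$$(-\infty,\ \alpha z_\rho/g]\ \cup\ \{\xi,\ \alpha z_\rho\},$$
leaving $z(v_0)=z_\rho$ and $z(v_q)=\alpha z_\rho$ unchanged. The interval from $\alpha z_\rho/g$ to $\alpha z_\rho$ has length at least $\delta z_\rho$, and its interior contains at most one point of this set. So the moved sequence has a step of size at least $\delta z_\rho/2$. $\square$

Let $C$ be any $k$ columns, which we may assume to be independent. Choose a grounded unit vector $x\in C^\perp\setminus Z$, and put $E=\|A^Tx\|^2$. By (9), $\mathrm{err}(C)\ge E$. We claim that
$$E=\Omega(W\delta^2/K^2).\tag{12}$$

We may assume $E\le W/K^2\le q^{-9}$, since otherwise (12) holds. Each rigid column is repeated $q^{30}$ times, so it has absolute value at most $q^{-19}$ at $x$. Let $z$ be the restriction of $x$ to the nodes. Lemma 5.2 gives $\|x-\tilde z\|_\infty=O(q^{-11})$. Hence the column of each test $f$ has value
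$$\gamma_1f(z)+O(q^{-11})\tag{13}$$
at $x$.

Every column has absolute value at most $\sqrt E$ at $x$, so all tests are $O(q^{-4.5})$ at $z$. Since $\nu\le q^2$, estimate (8) gives $\|z\|_\infty=O(|z_\rho|+q^{-2.5})$. By (10) and $\sqrt m=O(q)$,
$$1=\|x\|=O\big(K|z_\rho|+q^{-1.5}\big).$$
Therefore $|z_\rho|=\Omega(1/K)$.

Let $F$ be the set of tests whose columns are in $C$. If the tests of $F$ vanish at some $z'$, then $\tilde z'\in C^\perp$. Since $\dim C^\perp=\dim Z+1$, the rank of $F$ is at least $\nu-1$. By (13), the tests of $F$ are $O(q^{-11})$ at $z$. Lemma 5.3 now yields a spine test of absolute value
$$\Omega(\delta/K)-O(q^{-8}).$$
Since $\delta/K=\Omega(q^{-7})$, this is $\Omega(\delta/K)$. By (13), the same bound holds for its column at $x$. That column is repeated $W$ times, which proves (12).

The gap between (12) and (11) is
$$\Omega(q\delta^2)=\Omega(q^{1-2\tau/d}),$$
while $k<m=O(q^{1+2/d})$. For $d$ large enough, the gap exceeds $m^{1-\epsilon}$. This completes the proof of Theorem 1.1. $\square$

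## 6. Final remarks

Both reductions use $k=\operatorname{rank}A-1$, so the residual of $k$ independent columns has rank one. The lower bounds therefore hold for the square of every unitarily invariant norm, including the spectral norm. They also hold for the column–row problem of [6], by selecting all rows. Our algorithm is specific to the Frobenius norm, and we do not know whether the upper bound of part 2 holds in the spectral norm.

The proof of Theorem 4.4 also gives oblivious routing for generalized flows. For each tree basis, take the linear map sending $t_u$ to $f^u$, and average these maps with the weights $\mu_j$. The result is a right inverse $X$ of $B$ for which every row of $XB$ has $\ell_1$-norm $O(\log m)$.

The exact ratio in part 2 remains open. By Section 5.1, a ratio $o(\sqrt{\log m})$ for any of these pattern sets would improve on the algorithm of Arora, Rao and Vazirani [2] for Uniform Sparsest Cut.
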